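# The Spectrum Cost of a Cold Start in Over-the-Air Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Over-the-air clustered federated learning (FL) trains one model for each group of similar users, using an amount of spectrum that does not grow with the network. Its known convergence guarantees start from models that are already close to the optimal ones. We determine the cost of reaching such a start. Consider $N$ users with small local datasets, models of dimension $d$, and a server that receives $S$ superposed symbols over $h$ rounds, where $S$ lies between order $d$ and $d^2$. For a fixed number of clusters, local sample size, accuracy, and $h$, we prove that the clusters can be discovered if and only if $S(N/d)^h \gtrsim d^2$, up to one logarithmic factor. Hence a single round of model-sized spectrum needs about $d^2$ users, although order $d$ users suffice if either the labels are known or the spectrum is unlimited. The converse holds for all encoders and decoders, analog or digital, with full channel knowledge and unlimited feedback. It rests on a hypercontractive inequality by which $B$ bits about the data of a large group of users carry only about $B/d$ bits about the clusters. A sketching protocol attains the trade-off, and also provides a warm start for general smooth and strongly convex losses in an order-optimal number of rounds.**

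***Index Terms*— Over-the-air computation, clustered federated learning, initialization, information-theoretic limits.**

## I. Introduction

FEDERATED learning (FL) lets a server fit models to data that remain on wireless devices [1]. When every device is given its own uplink resources, the required spectrum grows with the size of the network. Over-the-air FL (OTA-FL) avoids this growth by letting the devices transmit together, so that the channel adds their updates [2], [3]. A model of dimension $d$ then costs about $d$ received symbols per round, however many users take part.

One model is often a poor fit for users with different data. Clustered FL assumes that the users fall into a few hidden groups, and trains a model for each [4]. Sami and Güler [5] brought this approach to the wireless channel. In their framework, AirCluster, each user selects the current model that best fits its data, and sends a sketched gradient in a MIMO subspace reserved for that model. The server obtains one sum per cluster.

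These sums are useful only if most users select the right model. The analysis in [5] ensures this by assuming that every model is already close to the optimum of its cluster. The usual ways of obtaining such a start compare the updates of individual users, which superposition hides. Nor can a user with a small dataset locate its own cluster in high dimension. The spectrum needed to *find* the clusters has therefore been left out of the cost of over-the-air clustered FL.

In this work we determine that cost. Suppose that the server receives $S$ real symbols in total over $h$ rounds. With the other parameters fixed, the least number of users from which the clusters can be discovered is

$$N^*(h,S)\;\approx\; d\left(\frac{d^2}{S}\right)^{1/h},\qquad d\lesssim S\le d^2, \tag{1}$$

up to a factor of order $(\ln d)^{1/h}$. With spectrum of the order of the model size, one, two, and three rounds need about $d^2$, $d^{3/2}$, and $d^{4/3}$ users.

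The main difficulty is the converse. Since $S\ge d$, each user has room to send its entire sufficient statistic, so a bound on individual messages gives nothing. We use the fact that a *group* of users acts on the channel only through its sum. We choose groups slightly too small to find the clusters alone, and show that their sums say very little about the clusters. Our contributions are the following.

1) We prove the lower bound in (1) for every over-the-air protocol, allowing nonlinear encoders, arbitrary precoding, and reuse of data across rounds.
2) We establish the hypercontractive inequality behind this bound. It holds for messages much longer than $d$, and also yields a converse for secure aggregation.
3) We give a protocol, AirSeed, that attains (1) for arbitrary clusters with bounded gradient covariance, without a separation condition.
4) For smooth and strongly convex losses, we show that a warm start with nearly model-sized spectrum takes $\Theta(\ln d/\ln(N/d))$ rounds.

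## II. Related Work

*Clustered FL:* The alternating algorithm of [4] is analyzed from a good initialization, and [6] describes how greedy clustering can collapse without one. References [7] and [8] avoid initialization by comparing the models or gradients of individual users. For mixed regression with small local datasets, [9], [10], [11] estimate a subspace from products of two independent local statistics, and then work inside it with a few individual users. AirSeed has the same architecture. It implements the first step by randomized subspace iteration [12], [13], and the second by median-of-means tests as in [14].

*Over-the-Air Learning:* Cluster updates are separated by zero-forcing in [5], and by receive-side processing in [15]. Reference [16] proves minimax bounds for estimating a single distribution over a multiple-access channel. To our knowledge, no converse was known for discovering hidden clusters over such a channel.

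*Lower Bounds for Interactive Estimation:* Communication lower bounds such as [17], [18] charge for the bits of each party, and do not capture a channel that adds long messages. The results closest to ours concern spiked random matrices. Reference [19] bounds the number of matrix-vector products needed to find the spike, using a recursion on the information gained per query. Reference [20] shows that $\Omega(\log d/\log\log d)$ rounds are needed with $d^{2-\Omega(1)}$ general linear measurements per round. Both restrict the observations to linear functions of one matrix, whereas our users may apply any function to their data.

Our converse borrows three further ideas. These are the view of an additive sketch as a simultaneous-message protocol [21], the product form of transcript likelihoods [17], and Wang's route from a Harnack inequality to hypercontractivity [22].

*Organization:* Section III sets up the problem, Section IV describes AirSeed, and Section V states the results. Section VI lists open questions. The two main proofs are in the appendices.

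*Notation:* We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ is the pseudoinverse. For a measure $P$ and a function $\psi$, $P(\psi)=\int\psi\,dP$. Information is measured in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## III. Problem Formulation

There are $N$ users and at most $K$ clusters. Each user independently belongs to cluster $k$ with probability $p_k\ge p$, and then holds $D$ independent samples from a distribution $\mathcal P_k$. Neither the users nor the server know the labels or the distributions. The loss of cluster $k$ is $F_k(\mathbf w)=\mathbb E_{\xi\sim\mathcal P_k}f(\mathbf w;\xi)$ for $\mathbf w\in\mathbb R^d$, with minimizer $\mathbf w_k^*$, and sample gradients are unbiased.

From the cold start $\mathbf w=\mathbf 0$, the first step of clustered training requires the cluster gradients $\boldsymbol\theta_k:=\nabla F_k(\mathbf 0)$. We say that the server *discovers the clusters* if it outputs a list $\mathcal L$ with

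$$|\mathcal L|\le K,\qquad \max_k\min_{\mathbf c\in\mathcal L}\|\mathbf c-\boldsymbol\theta_k\|\le\varepsilon. \tag{2}$$

For the quadratic loss

$$f(\mathbf w;\xi)=\tfrac12\|\mathbf w\|^2+\langle\xi,\mathbf w\rangle, \tag{3}$$

we have $\mathbf w_k^*=-\boldsymbol\theta_k$, so (2) is the same as learning all the models to accuracy $\varepsilon$.

*Network Model:* An *$(h,S)$-protocol* has $h$ rounds, of lengths $S_1+\dots+S_h\le S$. In round $t$ the server receives

$$\mathbf y(t)=\sum_{i\in[N]}\mathbf u_i(t)+\mathbf n(t)\in\mathbb R^{S_t},\qquad \mathbf n(t)\sim\mathcal N(\mathbf 0,\mathbf I), \tag{4}$$

subject to $\mathbb E\|\mathbf u_i(t)\|^2\le\Gamma S_t$, where $\Gamma\ge1$ is the signal-to-noise ratio. The signal $\mathbf u_i(t)$ may be any function of the data of user $i$, the past outputs $\mathbf y(1),\dots,\mathbf y(t-1)$, and randomness independent of the data. In particular, the downlink is free.

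For the MIMO channel of [5], $\mathbf u_i=\mathbf H_i\mathbf x_i$ is the received contribution of user $i$, and one channel use with $N_R$ receive antennas gives $2N_R$ real symbols. The zero-forcing precoders of [5] realize (4). Our converse uses only the weaker condition $\mathbb E\|\mathbf u_i(t)\|\le\sqrt{\Gamma S}$. By the Cauchy–Schwarz inequality, any precoder with bounded average transmit power satisfies it, with $\Gamma$ polynomial in the system parameters.

*Main Problem:* Let $N^*(h,S)$ be the least $N$ for which some $(h,S)$-protocol achieves (2) with probability at least $2/3$ on every instance satisfying Assumption 1 below. Our question is:

- How does $N^*(h,S)$ depend on the model size, the spectrum, and the number of rounds?

## IV. AirSeed: Over-the-Air Cluster Discovery

Let $\sigma^2$ bound the variance of a sample gradient in every direction. The quality of a local dataset is measured by

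$$\rho:=D\varepsilon^2/\sigma^2. \tag{5}$$

A user working alone would need $\rho$ of order $d$. The protocol has integer parameters $b,n,n_0,m$, which are chosen in Appendix B.

*Over-the-Air Sketching:* Each round uses $n$ new users. A user splits its data in half and computes two average gradients $\mathbf x,\mathbf x'$ at $\mathbf 0$. These are independent given its label, so

$$\mathbb E[\mathbf x\mathbf x'^{\top}]=\boldsymbol\Sigma:=\sum_kp_k\boldsymbol\theta_k\boldsymbol\theta_k^\top. \tag{6}$$

In round $t$, the server broadcasts a matrix $\mathbf R_{t-1}\in\mathbb R^{d\times b}$ with orthonormal columns. The $n$ users simultaneously send $\frac{\sqrt\rho}{2}\mathbf x\mathbf x'^\top\mathbf R_{t-1}$, using $db$ symbols. The server multiplies the output by $2/(n\sqrt\rho)$ and obtains

$$\mathbf Y_t=\boldsymbol\Sigma\mathbf R_{t-1}+\mathbf E_t, \tag{7}$$

where $\mathbf E_t$ collects the sampling and channel noise.

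*Reporting:* Another $n_0$ users each split their data into $m$ blocks, with $m$ odd. Let $\epsilon=\varepsilon/100$. Each block-averaged gradient is divided by $\sqrt2\epsilon$ and sent on its own $d$ symbols. After undoing the scaling, the server holds noisy copies $\tilde{\mathbf x}_{ij}$ for $i\in[n_0]$ and $j\in[m]$.

*Decoder Design:* Let $\mathcal N$ be an $\epsilon$-net of the unit ball of the column space of $\mathbf Y_h$, with $|\mathcal N|\le(3/\epsilon)^b$. Let $\mathcal U$ be the set of normalized differences of its points. User $i$ *rejects* a point $\mathbf c$ in direction $\mathbf u$ if

$$\big|\operatorname{median}_{j\in[m]}\langle\mathbf u,\tilde{\mathbf x}_{ij}-\mathbf c\rangle\big|>8\epsilon. \tag{8}$$

An assignment of the reporting users to at most $K$ points of $\mathcal N$ is *consistent* if, for each $\mathbf u\in\mathcal U$, fewer than $pn_0/(5K)$ users reject their assigned point.

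**Algorithm 1** AirSeed

1. Draw a standard Gaussian $\boldsymbol\Omega\in\mathbb R^{d\times b}$, and orthonormalize it to get $\mathbf R_0$.
2. For $t=1,\dots,h$, obtain $\mathbf Y_t$ from (7), and orthonormalize it to get $\mathbf R_t$.
3. During round $h$, also collect the reports.
4. Find a consistent assignment, and output the points that it uses.

The last step is an exhaustive search. When $b$ is constant, which covers the case $S=O(d)$, its cost after projecting the reports does not depend on $d$.

## V. Performance Analysis

The results use two assumptions. The parameters in them are known to the protocol.

*Assumption 1 (Gradient Moments): For every $k$, $\|\boldsymbol\theta_k\|\le1$ and $\operatorname{Cov}_{\xi\sim\mathcal P_k}(\nabla f(\mathbf 0;\xi))\preceq\sigma^2\mathbf I$.*

*Assumption 2 (High Dimension): The dimension $d$ exceeds an absolute constant. Moreover, $2\le K\le1/p$, $\varepsilon\le\min\{1/20,\sigma\}$, $\rho\ge1$, and $\max\{1/p,1/\varepsilon,\rho\}\le d^{1/10}$.*

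*Theorem 1 (Optimal Trade-off): Fix $K,p,\varepsilon,\sigma,D,h$ as in Assumption 2, with $\rho\ge C\ln(2/p)$, and let $\Gamma$ be at most a fixed power of $d$. There are constants $c_1,C_1>0$, independent of $d$ and $S$, such that for all large $d$ and all $C_1d\le S\le d^2$,*

$$c_1\,d\left(\frac{d^2}{S\ln d}\right)^{1/h}\le N^*(h,S)\le C_1\,d\left(\frac{d^2}{S}\right)^{1/h}. \tag{9}$$

Theorem 1 is an immediate consequence of the next two results, in which all parameters may vary with $d$.

*Theorem 2 (Converse): Under Assumption 2, for all $h\ge1$ and $S\ge d$,*

$$N^*(h,S)\ge c\left[\frac{Kd}{\rho}+\frac{Kd}{\rho^3}\left(\frac{Kd^2}{\rho\,S\ln(d\Gamma)}\right)^{1/h}\right]. \tag{10}$$

*The bound holds even for the loss (3) with equiprobable spherical Gaussian clusters.*

*Proof:* See Appendix A. □

*Theorem 3 (Achievability): Let Assumptions 1 and 2 hold, with $\rho\ge C\ln(2/p)$. Let $\delta\in(0,1)$ and $Q=(2/(p\varepsilon\delta))^C$. If $S\ge hQd$ and*

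$$N\ge h^4Q\left[\frac d\rho+\frac d{\rho^2}\left(\frac{d^2}{S}\right)^{1/h}\right], \tag{11}$$

*then AirSeed is an $(h,S)$-protocol that achieves (2) with probability at least $1-\delta$.*

*Proof:* See Appendix B. □

*Remark 1: The penalty in (9) arises only when hidden labels and superposition occur together. With known labels, the per-cluster aggregation of [5] achieves (2) in one round with $S=O(d)$ and $N=O(d)$. With hidden labels and $S=d^2$, one round and $N=O(d)$ again suffice. With hidden labels and $S=O(d)$, one round requires $N=\Omega(d^2/\ln d)$.*

*Remark 2: AirSeed uses uncoded analog transmission at unit signal-to-noise ratio. In the setting of Theorem 1, coding, beamforming, and any polynomial increase in power can together save at most a factor $O(\ln d)$ in spectrum. More generally, if $h,1/p,1/\varepsilon,\rho,\ln\Gamma$ are all $d^{o(1)}$, $\rho\ge C\ln(2/p)$, and $S=d^{\,x}$ with $1<x\le2$, then Theorems 2 and 3 give $N^*=d^{\,1+(2-x)/h+o(1)}$.*

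*Remark 3: In secure aggregation, users send elements of a finite abelian group, and the server learns their sum. If the sums have $B\ge d$ bits in total, (10) holds with $B$ in place of $S\ln(d\Gamma)$. The only change in Appendix A is that the group messages become noiseless partial sums, so the weights in (22) become indicators.*

We next turn to the loss functions considered in [5]. Different clusters may now have the same gradient at $\mathbf 0$, so discovery has to be interleaved with training. We scale the loss so that its smoothness constant is one.

*Theorem 4 (Warm Start): Fix $K,p,\sigma$, $\lambda\in(0,1]$, and $r\le\min\{1/20,\sigma\}$, with $2\le K\le 1/p$. Suppose that each $F_k$ is $\lambda$-strongly convex and $1$-smooth, with $\|\mathbf w_k^*\|\le1$, and that sample gradients have covariance at most $\sigma^2\mathbf I$ whenever $\|\mathbf w\|\le2/\lambda$. There are constants $T,D_0,C_2$ such that the following hold for every fixed $D\ge D_0$ and all large $d$.*

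1) *If $S\ge C_2hd$ and $N\ge C_2h^4d(1+d^2/S)^{1/h}$, then a $(Th,S)$-protocol outputs, with probability at least $2/3$, a list of at most $K$ models that contains a point within $r$ of every $\mathbf w_k^*$.*
2) *If $S=d\ln^2d$, $d\ln^5d\le N\le d^2$, and $\Gamma$ is at most a fixed power of $d$, then the least number of rounds in which any protocol can do so is $\Theta(\ln d/\ln(N/d))$.*

*Proof:* Keep a list $\mathcal W$ of $K$ models in the ball of radius $2/\lambda$, all initially $\mathbf 0$. Stack the sample gradients at these models into a vector of $\mathbb R^{Kd}$. Its mean has norm at most $3\sqrt K/\lambda$, and its covariance is at most $K\sigma^2\mathbf I$. The proof of Theorem 3 uses only such moment bounds. After rescaling, it therefore estimates the stacked cluster gradients to accuracy $\varepsilon_1=\lambda^2r/6$.

For each returned vector, take its shortest block $\hat{\mathbf g}$ and the corresponding model $\mathbf w$, and put $\mathbf w-\hat{\mathbf g}$ in the new list. Discard points outside the ball, and pad the list with zeros. Repeat this $T=\lceil\lambda^{-1}\ln(2/(\lambda r))\rceil$ times, each time with new users and $\delta=1/(3T)$.

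Let $e_k=\min_{\mathbf w\in\mathcal W}\|\nabla F_k(\mathbf w)\|$, which is initially at most one. The vector that approximates cluster $k$ selects a model with $\|\nabla F_k(\mathbf w)\|\le e_k+2\varepsilon_1$. The map $\mathbf w\mapsto\mathbf w-\nabla F_k(\mathbf w)$ is a $(1-\lambda)$-contraction, so an exact step multiplies the gradient norm by at most $1-\lambda$. Hence

$$\|\nabla F_k(\mathbf w-\hat{\mathbf g})\|\le(1-\lambda)e_k+3\varepsilon_1\le1.$$

The new point is thus within $1/\lambda$ of $\mathbf w_k^*$, and is not discarded. After $T$ steps we have $e_k\le\lambda r$, and strong convexity gives the first claim.

For the second claim, the choice $h=\lceil6\ln d/\ln(N/d)\rceil$ meets the conditions of the first. Conversely, the class contains the instances of Theorem 2 with $\varepsilon=r$. Any protocol with $h$ rounds therefore has $N/d=\Omega\big((d/\ln^3d)^{1/h}\big)$. □

*Remark 4: Let $\Delta$ be the least distance between two optimal models. Taking $r\le(\frac12-\alpha)\sqrt\lambda\,\Delta$ in Theorem 4 supplies the initialization required in [5, Assumption 4], without knowledge of any label.*

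## VI. Conclusion and Future Directions

We have shown that discovering clusters over the air is governed by the relation $S(N/d)^h\approx d^2$. The spectrum savings of OTA-FL survive a cold start, provided that the network has either a large surplus of users or nearly logarithmically many rounds.

Our bounds are not tight in the number of clusters or the local sample size, where (10) and (11) differ by polynomial factors. We have not optimized the constants or evaluated the protocol numerically. Closing these gaps, and finding the exact round complexity for ill-conditioned or non-convex losses, remain open.

## Appendix A
## Proof of Theorem 2

We use three published results.

*Fact 1 ([23, Theorem 1]):* Let $\mathbf s\in\{\pm1\}^n$ have probability proportional to $\exp(\frac12\mathbf s^\top\mathbf A\mathbf s)$, where $\mathbf 0\preceq\mathbf A\prec\mathbf I$. Then every function $\varphi$ satisfies $(1-\|\mathbf A\|)\operatorname{Var}\varphi\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid\mathbf s_{-i})$.

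*Fact 2 ([24]):* If $P_0$ is a standard Gaussian measure, then $P_0\big(e^{\operatorname{dist}(\cdot,\mathcal A)^2/4}\big)\le1/P_0(\mathcal A)$ for every measurable set $\mathcal A$.

*Fact 3 ([25]):* For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt d$, with probability at least $1-2e^{-n/2}$.

### A. The Hard Instance

Put $M=\lfloor K/2\rfloor$, $\varrho=100\rho$, and $\beta=\varrho/d$. Draw $\mathbf g=(\mathbf g_1,\dots,\mathbf g_M)$ from the standard Gaussian law $\nu$ on $(\mathbb R^d)^M$. The loss is (3). There are $2M$ equiprobable clusters, indexed by a *pair index* $a\in[M]$ and a sign $s$, with

$$\mathcal P_{a,s}=\mathcal N\big(10\varepsilon s\,\mathbf g_a/\sqrt d,\ \sigma^2\mathbf I\big).$$

Assumption 1 holds unless some $\|\mathbf g_a\|>2\sqrt d$, which has probability at most $Me^{-d/2}$. The sample mean of a user, multiplied by $\sqrt D/\sigma$, equals

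$$\sqrt\beta\,s\,\mathbf g_a+\mathbf z,\qquad\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I). \tag{12}$$

The deviations of its samples from their mean are independent of $\mathbf g$, the label, and (12).

*Lemma 1: If a list computed from an observation $\mathcal T$ satisfies (2) with probability at least $1/2$, then $I(\mathbf g;\mathcal T)\ge Md/4$.*

*Proof:* Success places each $\mathbf g_a$ in one of $K$ balls of radius $\sqrt d/10$. Such a ball has Gaussian measure at most $(e/100)^{d/2}$, so a fixed list succeeds with probability at most $e^{-Md}$. Data processing for the success event gives $I(\mathbf g;\mathcal T)\ge Md/2-\ln2$. □

Even with the labels revealed, each vector (12) carries at most $\beta d/2=\varrho/2$ nats about $\mathbf g$. Lemma 1 therefore gives

$$N\ge cKd/\rho. \tag{13}$$

For the second term of (10), we may assume that $S\le Kd^2$ and $N\le d^4$, since otherwise (10) already holds. After deleting empty rounds, we may also assume that $h\le S$.

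### B. What One Group Can Reveal

Define

$$n=\Big\lfloor\frac{10^{-5}d}{\varrho^2}\Big\rfloor,\quad\tau=\frac1{256\varrho},\quad q=1+\tau,\quad q'=\frac q\tau,\quad\eta=\frac{140\varrho^2}{d}.$$

By Assumption 2, $n\ge\sqrt d$ and $\eta\le1/2$. The data of a *group* form an array $X=(\mathbf X_1,\dots,\mathbf X_M)$ of $n\times d$ blocks

$$\mathbf X_a=\sqrt\beta\,\mathbf s_a\mathbf g_a^\top+\mathbf Z_a,$$

with independent uniform signs $\mathbf s_a\in\{\pm1\}^n$ and standard Gaussian matrices $\mathbf Z_a$. Let $P_{\mathbf g}$ be the law of $X$ given $\mathbf g$, let $\bar P$ be its marginal law, and let $P_0$ be the standard Gaussian law. Write $\bar L=d\bar P/dP_0$, and let $\pi_X$ be the posterior law of $\mathbf g$ given $X$.

Set $\beta'=\beta/(1+\beta n)\in[\beta/2,\beta]$, and define

$$\mathbf A(\mathbf X)=\beta'(\mathbf X\mathbf X^\top-d\mathbf I),\qquad\Psi(\mathbf A)=\ln\mathbb E_{\mathbf s}\,e^{\mathbf s^\top\mathbf A\mathbf s/2}.$$

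Integrating out $\mathbf g$, and using $\|\mathbf s\|^2=n$, we find

$$\Phi(X):=\ln\bar L(X)=\text{const}+\sum_a\Psi(\mathbf A(\mathbf X_a)). \tag{14}$$

Let $\mathcal G$ be the set of arrays with $\|\mathbf A(\mathbf X_a)\|\le1/16$ for all $a$. On $\mathcal G$ we have $\|\mathbf X_a\|^2\le2d$.

*Lemma 2: We have $\bar P(\mathcal G^c)\le Ke^{-n/2}$ and $P_0(\bar L^2)\le2^M$.*

*Proof:* Let $\kappa=\beta^2nd\le10^{-5}$. Given its signs, a block has the law of $(\mathbf I+\beta\mathbf s\mathbf s^\top)^{1/2}\mathbf Z$. By Fact 3, with probability at least $1-2e^{-n/2}$,

$$\|\mathbf A(\mathbf X)\|\le\beta\|\mathbf Z\mathbf Z^\top-d\mathbf I\|+\kappa\le8\sqrt\kappa+\kappa\le1/16.$$

A union bound gives the first claim. For one block, the second moment of the likelihood ratio is

$$\mathbb E\,e^{\beta\langle\mathbf s,\mathbf s'\rangle\langle\mathbf g_1,\mathbf g_1'\rangle}=\mathbb E\big(1-\beta^2\langle\mathbf s,\mathbf s'\rangle^2\big)^{-d/2}\le\mathbb E\,e^{d\beta^2\langle\mathbf s,\mathbf s'\rangle^2}\le(1-2\kappa)^{-1/2}\le2,$$

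where primes denote independent copies. The first inequality uses $\beta n\le1/2$, and the second uses that $\langle\mathbf s,\mathbf s'\rangle$ is sub-Gaussian with variance parameter $n$. The blocks are independent, which gives the second claim. □

*Lemma 3: Let $\mathbf A,\mathbf B$ be symmetric, with $\|\mathbf A\|\le1/4$. The second derivative of $\Psi$ at $\mathbf A$ in direction $\mathbf B$ is at most $4\|\mathbf B\|_F^2$. If $\mathbf B\succeq\mathbf 0$, the first derivative is at most $\operatorname{tr}\mathbf B$.*

*Proof:* The two derivatives are $\frac14\operatorname{Var}(\mathbf s^\top\mathbf B\mathbf s)$ and $\frac12\mathbb E\,\mathbf s^\top\mathbf B\mathbf s$, under the law proportional to $e^{\mathbf s^\top\mathbf A\mathbf s/2}$. Adding $\mathbf I/4$ to $\mathbf A$ does not change this law. Fact 1 then gives $\operatorname{Var}\varphi\le2\sum_i\mathbb E\operatorname{Var}(\varphi\mid\mathbf s_{-i})$.

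Since $\mathbb E\mathbf s=\mathbf 0$ by symmetry, linear functions $\varphi$ give $\mathbb E\mathbf s\mathbf s^\top\preceq2\mathbf I$. This bounds the first derivative. If $\mathbf B_0$ is the off-diagonal part of $\mathbf B$, a second application gives $\operatorname{Var}(\mathbf s^\top\mathbf B\mathbf s)\le8\,\mathbb E\|\mathbf B_0\mathbf s\|^2\le16\|\mathbf B\|_F^2$. □

The next lemma shows that the posterior changes slowly with the data.

*Lemma 4 (Harnack Inequality): For all $X,X'\in\mathcal G$ and all $\phi\ge0$,*

$$\pi_X(\phi)\le\pi_{X'}(\phi^{q'})^{1/q'}\exp\Big(\frac{17\tau\varrho^2}{d}\|X-X'\|_F^2\Big). \tag{15}$$

*Proof:* Let $X''=X+\tau(X-X')$, so that $X=X'/q'+X''/q$. Given $\mathbf g$ and all the signs, the log-likelihood ratio with respect to $P_0$ is affine in $X$. Hölder's inequality over $\mathbf g$ and the signs therefore gives

$$\pi_X(\phi)\le\pi_{X'}(\phi^{q'})^{1/q'}\exp\Big(\frac{\Phi(X'')+\tau\Phi(X')-q\Phi(X)}{q}\Big). \tag{16}$$

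The constant in (14) cancels from this expression, so we can work one block at a time. Let $\boldsymbol\Delta=\mathbf X-\mathbf X'$, and let $\mathbf A,\mathbf A',\mathbf A''$ be the matrices of the three blocks. Expanding the products shows that

$$\mathbf A''=\mathbf A+\tau(\mathbf A-\mathbf A')+\mathbf B,\qquad\mathbf B=\beta'\tau q\,\boldsymbol\Delta\boldsymbol\Delta^\top\succeq\mathbf 0.$$

We have $\|\mathbf A+u(\mathbf A-\mathbf A')\|\le1/8$ for $u\in[-1,\tau]$. Since $\|\boldsymbol\Delta\|^2\le8d$, we also have $\|\mathbf B\|\le1/16$. Thus Lemma 3 applies along all the segments used below.

Let $\chi(u)=\Psi(\mathbf A+u(\mathbf A-\mathbf A'))$. The bound on the first derivative gives

$$\Psi(\mathbf A'')\le\chi(\tau)+\operatorname{tr}\mathbf B\le\chi(\tau)+\tau q\frac{\varrho}{d}\|\boldsymbol\Delta\|_F^2. \tag{17}$$

Now expand $\chi(\tau)$ and $\chi(-1)$ to second order at zero. The linear terms cancel in the following combination, so

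$$\chi(\tau)+\tau\chi(-1)-q\chi(0)\le2\tau q\|\mathbf A-\mathbf A'\|_F^2\le16\tau q\frac{\varrho^2}{d}\|\boldsymbol\Delta\|_F^2. \tag{18}$$

The last step uses $\|\mathbf A-\mathbf A'\|_F\le\beta(\|\mathbf X\|+\|\mathbf X'\|)\|\boldsymbol\Delta\|_F$. Add (17) and (18), sum over the blocks, and substitute in (16). □

For a weight function $0\le\psi\le1$ on arrays, let $L_\psi(\mathbf g)=P_{\mathbf g}(\psi)/\bar P(\psi)$. This is the posterior density of $\mathbf g$, relative to $\nu$, after an observation whose likelihood is proportional to $\psi(X)$.

*Lemma 5 (Hypercontractivity): If $\psi$ vanishes outside $\mathcal G$, then*

$$\frac1\tau\ln\nu(L_\psi^q)\le\ln4+\eta\Big(K+\ln\frac1{\bar P(\psi)}\Big). \tag{19}$$

*Proof:* Take any $\phi\ge0$ with $\nu(\phi^{q'})=1$, and set $\mathcal A=\{X'\in\mathcal G:\pi_{X'}(\phi^{q'})\le4\}$. Markov's inequality and Lemma 2 give $\bar P(\mathcal A)\ge1/2$. By Cauchy–Schwarz and Lemma 2, $P_0(\mathcal A)\ge2^{-M-2}$. Let $R(X)$ be the Frobenius distance from $X$ to $\mathcal A$. Cauchy–Schwarz and Fact 2 yield

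$$\bar P(e^{R^2/8})\le P_0(\bar L^2)^{1/2}P_0(e^{R^2/4})^{1/2}\le2^{M+1}. \tag{20}$$

Put $\zeta=136\tau\varrho^2/d\le1$. Lemma 4 gives $\pi_X(\phi)\le4^{1/q'}e^{\zeta R(X)^2/8}$ on $\mathcal G$. Consequently,

$$\nu(\phi L_\psi)=\frac{\bar P\big(\psi\,\pi_X(\phi)\big)}{\bar P(\psi)}\le4^{1/q'}\Big(\frac{2^{M+1}}{\bar P(\psi)}\Big)^{\zeta}, \tag{21}$$

where we used Jensen's inequality under the law $\psi\,d\bar P/\bar P(\psi)$, then $\psi\le1$ and (20). The supremum of the left side over $\phi$ is $\nu(L_\psi^q)^{1/q}$. Taking logarithms, with $q/q'=\tau$ and $q\zeta\le\tau\eta$, proves (19). □

### C. Growth of Information Across Rounds

*Forming the Groups:* Let $J=\lceil2N/(Mn)\rceil$. Draw the pair indices of the users. Given $\mathbf g$, draw independent arrays $X_1,\dots,X_J\sim P_{\mathbf g}$. The users with pair index $a$ take successive rows of the $a$-th blocks as their vectors (12). Those whose rows lie in $X_j$ form group $j$. We modify the protocol in three ways.

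1) All users stay silent if some pair index has more than $Jn$ users. By the Chernoff bound, this has probability at most $Me^{-n/6}$.
2) Group $j$ stays silent if $X_j\notin\mathcal G$. This happens for some $j$ with probability at most $JKe^{-n/2}$.
3) Any signal of norm greater than $U=100Nh\sqrt{\Gamma S}$ is replaced by zero. Under Assumption 1, Markov's inequality shows that the original protocol produces such a signal with probability at most $1/100$.

The modified protocol still succeeds with probability at least $1/2$.

We now give everyone more information. Reveal the pair indices, the deviations of the samples from their means, and all randomness used by the protocol, including the fading. These variables are independent of $(\mathbf g,X_1,\dots,X_J)$. Also reveal $m_j(0)=\mathbb 1\{X_j\in\mathcal G\}$, and in round $t$ reveal

$$\mathbf m_j(t)=\mathbf v_{j,t}(X_j)+\mathbf n_j(t),\qquad j\in[J].$$

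Here $\mathbf v_{j,t}$ is the sum of the signals of group $j$, and the noises $\mathbf n_j(t)\sim\mathcal N(\mathbf 0,\mathbf I/J)$ are independent. The output (4) is $\sum_j\mathbf m_j(t)$. Let $\mathcal T_t$ be everything revealed through round $t$. The function $\mathbf v_{j,t}$ is determined by $\mathcal T_{t-1}$.

*Factoring the Likelihood:* Define

$$\psi_{j,t}(X)=\mathbb 1\{\mathbb 1_{\mathcal G}(X)=m_j(0)\}\exp\Big(-\frac J2\sum_{u=1}^t\|\mathbf m_j(u)-\mathbf v_{j,u}(X)\|^2\Big). \tag{22}$$

This weight is determined by $(\mathcal T_{t-1},\mathbf m_j(t))$. Since the arrays are independent given $\mathbf g$, the conditional density of the messages in $\mathcal T_t$ is a constant times $\prod_jP_{\mathbf g}(\psi_{j,t})$. Put

$$I_{j,t}=\mathbb E\ln L_{\psi_{j,t}}(\mathbf g),\qquad I_t=\sum_jI_{j,t}.$$

The number $I_{j,t}$ is the relative entropy between the law of $(\mathbf g,\mathcal T_t)$ and the law obtained when $X_j$ alone is redrawn from $\bar P$. It is therefore nonnegative, and it is finite by data processing. Lemma 2 gives $I_0\le\sum_jH(m_j(0))\le1$.

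Mutual information is at most the average relative entropy to any fixed law of the observation. We choose the law in which all arrays are drawn independently from $\bar P$, and obtain

$$I(\mathbf g;\mathcal T_t)\le I_t,\qquad I\big(\mathbf g;\mathcal T_{t-1},\mathbf m_j(t)\big)\le I_{t-1}+I_{j,t}. \tag{23}$$

The conditional density of $\mathbf m_j(u)$ given $(\mathbf g,\mathcal T_{u-1})$ is

$$(J/2\pi)^{S_u/2}\,P_{\mathbf g}(\psi_{j,u})/P_{\mathbf g}(\psi_{j,u-1}).$$

Each coordinate of $\mathbf m_j(u)$ has second moment at most $N^2U^2+1/J$. The chain rule and the Gaussian bound on differential entropy give

$$\mathbb E\ln\frac1{P_{\mathbf g}(\psi_{j,t})}\le1+\frac S2\ln\big(e(1+JN^2U^2)\big)\le B:=CS\ln(d\Gamma). \tag{24}$$

By the definition of $I_{j,t}$, it follows that $\mathbb E\ln(1/\bar P(\psi_{j,t}))\le B+I_{j,t}$.

*The Recursion:* Condition on $(\mathcal T_{t-1},\mathbf m_j(t))$, and apply the Donsker–Varadhan inequality to the function $q\ln L_{\psi_{j,t}}$, with reference measure $\nu$. Averaging and using (23), we get

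$$qI_{j,t}\le I_{t-1}+I_{j,t}+\mathbb E\ln\nu\big(L_{\psi_{j,t}}^q\big). \tag{25}$$

When $m_j(0)=1$, Lemma 5 bounds the last logarithm. When $m_j(0)=0$, the group is silent, so its weight is a multiple of $\mathbb 1_{\mathcal G^c}$. The logarithm is then at most $\tau\ln(1/\bar P(\mathcal G^c))$. This case has probability $\bar P(\mathcal G^c)$, and so contributes at most $\tau/e$. Hence (25) implies

$$\tau I_{j,t}\le I_{t-1}+\tau\big(2+\eta(K+B+I_{j,t})\big). \tag{26}$$

Since $S\ge d$, we have $\tau(2+\eta(K+B))\le W$, where $W:=C\rho S\ln(d\Gamma)/d\ge1$. Using $\eta\le1/2$ in (26), and summing over $j$, gives

$$I_t\le\frac{2J}{\tau}(I_{t-1}+W),\qquad\text{hence}\qquad I_h\le\Big(\frac{4J}{\tau}\Big)^hW. \tag{27}$$

By (13), $4J/\tau\le CN\rho^3/(Kd)$. By Lemma 1 and (23), $I_h\ge Md/4$. Therefore

$$\Big(\frac{CN\rho^3}{Kd}\Big)^h\ge\frac{cKd^2}{\rho S\ln(d\Gamma)}.$$

Taking $h$-th roots and combining with (13) proves (10). □

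## Appendix B
## Proof of Theorem 3

Let $v=1/\rho$, and let $Q_1$ be a sufficiently large fixed power of $2/(p\varepsilon\delta)$. Assumption 2 gives $D\ge\rho$ and $dv\ge1$. Given the label, the vectors $\mathbf x,\mathbf x'$ have covariance at most $v\mathbf I$. Thus

$$\mathbb E\|\mathbf x\mathbf x'^\top\mathbf R_{t-1}\|_F^2\le(1+dv)(1+bv)\le4dbv,$$

and the sketches meet the power constraint. Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\mathbf Y_h$.

*Lemma 6: Suppose that $2K+2\le b\le d$ and $n\ge h^3Q_1\big(dv+dv^2(d/b)^{1/h}\big)$. With probability at least $1-\delta/2$, we have $\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\theta_k\|\le\varepsilon/2$ for all $k$.*

*Proof:* Set

$$A=8\sqrt{K/\delta},\qquad\mu=\frac{p\varepsilon^2}{20A},\qquad\gamma=\tfrac12(b/d)^{1/(2h)}.$$

Write $\boldsymbol\Sigma=\mathbf V_1\boldsymbol\Lambda_1\mathbf V_1^\top+\mathbf V_2\boldsymbol\Lambda_2\mathbf V_2^\top$, where the eigenvalues in $\boldsymbol\Lambda_1$ exceed $\mu$ and those in $\boldsymbol\Lambda_2$ lie in $(0,\mu]$. The matrix $\mathbf V=[\mathbf V_1\ \mathbf V_2]$ has at most $K$ columns, and they span all the $\boldsymbol\theta_k$. Since $p\boldsymbol\theta_k\boldsymbol\theta_k^\top\preceq\boldsymbol\Sigma$, it suffices to prove

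$$\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Sigma\|\le5\mu A. \tag{28}$$

This is immediate if $\mathbf V_1$ is empty, so suppose that it has $k_1\ge1$ columns.

We construct matrices $\mathbf G_t$, with columns in the range of $\mathbf R_t$, such that $\mathbf V_1^\top\mathbf G_t=\mathbf I$. Writing $a_t=\|\mathbf V^\top\mathbf G_t\|_F$ and $\ell_t=\|\mathbf G_t\|_F$, we maintain

$$1+a_t\le\frac A2\Big(1-\frac1{2h}\Big)^{-t}\le A,\qquad\ell_t\le8A+\gamma^tA\sqrt{d/b}. \tag{29}$$

Start with $\mathbf G_0=\boldsymbol\Omega(\mathbf V_1^\top\boldsymbol\Omega)^\dagger$. The inverse Wishart mean gives

$$\mathbb E\|(\mathbf V_1^\top\boldsymbol\Omega)^\dagger\|_F^2=\frac{k_1}{b-k_1-1}\le\frac{2K}{b}.$$

The part of $\boldsymbol\Omega$ orthogonal to $\mathbf V_1$ is independent of $\mathbf V_1^\top\boldsymbol\Omega$. Hence $\mathbb Ea_0^2\le K$ and $\mathbb E\ell_0^2\le3Kd/b$. By Markov's inequality, (29) holds for $t=0$ with probability at least $1-\delta/4$.

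Suppose that (29) holds at time $t-1$, and write $\mathbf G_{t-1}=\mathbf R_{t-1}\mathbf Z$. The users of round $t$ are independent of the past. The channel noise in each entry of $\mathbf E_t$ has variance $4v/n^2\le4v^2/n$. For a fixed matrix $\mathbf U$ with $u$ orthonormal columns, it follows that, given the past,

$$\mathbb E\|\mathbf U^\top\mathbf E_t\mathbf Z\|_F^2\le\frac{(1+uv)(a_{t-1}^2+v\ell_{t-1}^2)+4uv^2\ell_{t-1}^2}{n}. \tag{30}$$

Apply (30) with $\mathbf U=\mathbf I$ and $\mathbf U=\mathbf V$, and let $\omega=\sqrt{48h/(n\delta)}$. With probability at least $1-\delta/(4h)$,

$$\|\mathbf E_t\mathbf Z\|_F\le\omega\sqrt{dv}\,(a_{t-1}+\sqrt v\,\ell_{t-1}),\qquad\|\mathbf V^\top\mathbf E_t\mathbf Z\|_F\le\omega\sqrt K\,(a_{t-1}+\sqrt v\,\ell_{t-1}).$$

The condition on $n$ ensures that $\omega\sqrt{dv}\le\mu/(20hA\sqrt K)$ and $\omega v\sqrt d\le\mu\gamma/2$. Also, (29) gives $a_{t-1}+\sqrt v\,\ell_{t-1}\le10A\sqrt{dv}$. Therefore

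$$\|\mathbf E_t\mathbf Z\|_F\le\mu\Big(1+\frac{\gamma\ell_{t-1}}2\Big),\qquad\|\mathbf V^\top\mathbf E_t\mathbf Z\|_F\le\frac{\mu}{2h}. \tag{31}$$

By (7),

$$\mathbf Y_t\mathbf Z=\mathbf V_1\boldsymbol\Lambda_1+\mathbf V_2\boldsymbol\Lambda_2\mathbf V_2^\top\mathbf G_{t-1}+\mathbf E_t\mathbf Z. \tag{32}$$

Let $\mathbf G'=\mathbf Y_t\mathbf Z\boldsymbol\Lambda_1^{-1}$. The first two terms of (32) contribute a matrix of Frobenius norm at most $a_{t-1}$ to $\mathbf G'$. By (31), $\|\mathbf V_1^\top\mathbf G'-\mathbf I\|\le1/(2h)$. We may thus set $\mathbf G_t=\mathbf G'(\mathbf V_1^\top\mathbf G')^{-1}$, and obtain

$$a_t\le\frac{a_{t-1}+1/(2h)}{1-1/(2h)},\qquad\ell_t\le2(a_{t-1}+1)+\gamma\ell_{t-1}.$$

These inequalities give (29) at time $t$. The total failure probability is at most $\delta/2$.

Finally, take $t=h$. Since $\gamma^h\sqrt{d/b}\le1$, (29) and (31) give $\|\mathbf E_h\mathbf Z\|_F\le3\mu A$. Multiplying (32) by $\mathbf I-\boldsymbol\Pi$ annihilates its left side, so $\|(\mathbf I-\boldsymbol\Pi)\mathbf V_1\boldsymbol\Lambda_1\|\le4\mu A$. Together with $\|\boldsymbol\Lambda_2\|\le\mu$, this proves (28). □

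*Lemma 7: Let $m$ be the least odd integer with $2^{-m}\le p/(10K)$, and let $n_0=\lceil C(bK/p)\ln(3K/(\epsilon\delta))\rceil$. With probability at least $1-\delta/2$, a consistent assignment exists, and every consistent assignment uses a point within $17\epsilon$ of each $\boldsymbol\Pi\boldsymbol\theta_k$.*

*Proof:* Since $D\ge\rho\ge C\ln(2/p)$, each block average has covariance at most $\epsilon^2\mathbf I$ given the label. Its expected squared norm is at most $1+d\epsilon^2\le2d\epsilon^2$, so the reports meet the power constraint. After channel noise, the covariance is at most $3\epsilon^2\mathbf I$. The reports are independent of $\boldsymbol\Pi$, on which we condition.

Choose $\mathbf c_k^*\in\mathcal N$ within $\epsilon$ of $\boldsymbol\Pi\boldsymbol\theta_k$, and fix $\mathbf u\in\mathcal U$. As $\mathbf u$ lies in the range of $\boldsymbol\Pi$, we have $|\langle\mathbf u,\boldsymbol\theta_k-\mathbf c_k^*\rangle|\le\epsilon$. A user of cluster $k$ can thus reject $\mathbf c_k^*$ only if most of its blocks deviate from their mean by more than $7\epsilon$ along $\mathbf u$. By Chebyshev's inequality and independence of the blocks, this has probability at most $2^m16^{-m/2}\le p/(10K)$.

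By the Chernoff bound, assigning every user of cluster $k$ to $\mathbf c_k^*$ is consistent, except with probability $(3/\epsilon)^{2b}e^{-pn_0/(30K)}$. Also, every cluster has at least $pn_0/2$ reporting users, except with probability $Ke^{-pn_0/8}$. These two probabilities sum to at most $\delta/2$.

Now take any consistent assignment and any cluster $k$. Some point $\mathbf c$ is assigned to at least $pn_0/(2K)$ users of this cluster. If $\mathbf c\ne\mathbf c_k^*$, consider the direction of $\mathbf c-\mathbf c_k^*$. Fewer than $2pn_0/(5K)$ of these users reject either point in that direction, so one of them rejects neither. By (8), $\|\mathbf c-\mathbf c_k^*\|\le16\epsilon$. □

Lemmas 6 and 7 give (2), since $\varepsilon/2+17\epsilon<\varepsilon$. It remains to count resources. The protocol uses $hdb+n_0md\le hQ_1db$ symbols and $hn+n_0$ users. Choose

$$b=\Big\lfloor\min\Big\{\frac d\rho,\ \frac{S}{hQ_1d}\Big\}\Big\rfloor,$$

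and take the least $n$ allowed by Lemma 6. If $Q$ is a sufficiently large power of $Q_1$, then $b\ge2K+2$, and at most $S$ symbols are used. Moreover,

$$n_0\le Q_1d/\rho,\qquad(d/b)^{1/h}\le2\rho+4Q_1(d^2/S)^{1/h}.$$

Hence $hn+n_0$ is at most the right side of (11). □
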